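\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{problem}[thm]{Problem}

\newcommand{\optstd}{\textnormal{opt}_{\textnormal{std}}}
\newcommand{\optcap}{\textnormal{opt}_{\textnormal{cap,std}}}
\newcommand{\optrand}{\textnormal{opt}_{\textnormal{cap,rand}}}
\newcommand{\Le}{\textnormal{L}}
\newcommand{\Lfree}{\textnormal{L}^{\textnormal{free}}}
\newcommand{\Ue}{\textnormal{U}}
\newcommand{\We}{\textnormal{W}}
\newcommand{\relu}{\textnormal{ReLU}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Lin}{F_L(\R^n,\R)}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Gaussian elimination is optimal for deterministic\\ mistake-bounded online learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
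\maketitle

\begin{abstract}
We determine the tradeoff between arithmetic operations and mistakes for online learning of linear functions on $\R^n$. With a cap of $a\ge 2n$ operations per round, updates included, the best deterministic learner makes $\Theta(n+n^3/a)$ mistakes. The lower bound is unconditional, and over large finite fields it holds in the cell-probe model. For randomized learners, the exponent $3$ drops to the exponent of matrix multiplication. We also show that one ReLU neuron, which can be evaluated with $2n$ operations, has no finite deterministic mistake bound unless the cap is $\Omega(n^2)$. This solves two problems from (Geneson, Li \& Tang, 2025).
\end{abstract}

\section{Introduction}

A limit on computation restricts both the training of a model and its use. One expects training to be the more expensive task, but this is hard to prove without a complexity assumption. Even for linear functions, the obvious guess about the cost of training is wrong when all of the data is given in advance. Gaussian elimination fits $n$ examples in $\R^n$ with $O(n^3)$ operations, and Strassen \cite{strassen} showed that it is not optimal.

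This paper shows that the obvious guess is right for deterministic online learners. Such a learner cannot improve on Gaussian elimination by more than a constant factor, even if it uses nonlinear hypotheses and is allowed far more mistakes than necessary.

\subsection{The mistake-bound model}

In the model of Angluin \cite{angluin} and Littlestone \cite{littlestone}, a learner knows a family $F$ of functions, and an adversary holds a hidden $f\in F$. In each round the adversary presents an input $x$, the learner answers with a guess for $f(x)$, and the correct value is revealed. We write $\optstd(F)$ for the least worst-case number of mistakes of a deterministic learner.

The basic example is the family $\Lin$ of functions $x\mapsto w\cdot x$ with $w\in\R^n$, for which $\optstd=n$. For an activation function $\sigma$, let $F_{n,\sigma}$ be the family of $1$-layer networks $x\mapsto\sigma(w\cdot x+b)$. We write $\relu(t)=\max(t,0)$.

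\subsection{Learning with operation caps}

Geneson, Li, and Tang \cite{glt} defined $\optcap(F,a)$ to be the optimal mistake bound when each round may contain at most $a$ binary arithmetic operations. They compared three parameters.

\begin{definition}[\cite{glt}]
Let $\We(F)$ be the least number of binary operations that suffices to evaluate each member of $F$. Let $\Le_F$ be the least $a$ with $\optcap(F,a)<\infty$, and let $\Ue_F$ be the least $a$ with $\optcap(F,a)=\optstd(F)$.
\end{definition}

They proved $\We(F)\le\Le_F\le\Ue_F$ and found many families with $\Le_F=\We(F)$. For linear functions they placed $\Ue_F$ between $\Omega(n)$ and $O(n^3)$. They asked whether some family with $\optstd(F)<\infty$ has $\Le_F\ne\We(F)$, and whether equality holds for $F_{n,\relu}$ \cite[Problems 7.1 and 7.2]{glt}. They also proposed the study of the whole tradeoff, through the least cap $\Le_{F,q}$ that allows at most $q$ mistakes.

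\subsection{Linear algebra in the online setting}

Let $\omega$ be the exponent of matrix multiplication. It is known that $\omega<2.38$ \cite{cw}, and a recent preprint gives $\omega\le 9/4$ \cite{openai}. A nonsingular linear system can be solved with $n^{\omega+o(1)}$ operations \cite{bh}. Storjohann and Yang \cite{sy} obtained the same total when the rows arrive online and all leading principal minors are nonzero; see also \cite{brand}. The classical optimality result for Gaussian elimination \cite{kk} covers only algorithms that operate on whole rows and columns.

The closest earlier lower bounds concern data structures. Frandsen, Hansen, and Miltersen \cite{fhm} proved optimal bounds for dynamic matrix-vector products in algebraic models, and Frandsen and Frandsen \cite{ff} developed the method for dynamic rank. Over large finite fields, a matrix-vector query needs $\Omega(n^2)$ cell probes \cite{fhm,cgl}. Jiang, Peng, and Weinstein \cite{jpw} proved nearly quadratic lower bounds per update for dynamic least squares, assuming the online matrix-vector conjecture. They also observed an obstacle for consistent underdetermined systems: a stored random kernel vector absorbs a new equation in $O(n)$ time.

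These lower bounds do not apply to a learner. It is promised consistent data, it never reports a product or a rank, and it is allowed to be wrong. Like the classical transcendence degree method \cite[Chapter 5]{bcs}, \cite{bls}, our proof counts parameters. A subspace of $\R^n$ has only $O(n^2)$ parameters, and the main new step is an adversary that makes the learner pay for the same subspace $\Omega(n)$ times.

\subsection{Model of computation}

We use a model that contains the directed acyclic graphs of \cite{glt} and also permits branching.

\begin{definition}
A \emph{computation tree} is a rooted tree, possibly infinite, that is executed along a path from its root. Each node does one of the following.
\begin{enumerate}
\item It reads a real input, or introduces a real constant.
\item It applies a \emph{unary operation} $|\cdot|$, $\sqrt{\cdot}$, $\exp$, or $\ln$ to an earlier value on the path.
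\item It applies a \emph{binary operation} $+$, $-$, $\times$, or $/$ to two earlier values.
\item It performs a \emph{test}, branching on the order of two earlier values or on the floor of one earlier value.
\item It outputs an earlier value.
\end{enumerate}
Undefined operations return $0$. Only binary operations count toward a cap.
\end{definition}

Tests implement floors, ceilings, and functions defined piecewise on intervals. A binary operation is counted even when one operand is a constant.

In \cite{glt}, the learner may change its graph between rounds, while the proofs of Lemma 3.2 and Theorem 3.7 there charge it for the arithmetic of its updates. We separate the two conventions.

\begin{definition}
A \emph{charged learner} is one computation tree that plays the whole game. In each round it reads the input, computes, outputs an answer, and reads the correct value. A \emph{free learner} selects a new tree before each round, as an arbitrary function of the history, and this tree reads the input and outputs an answer. In both cases, each round must finish in finitely many steps whatever numbers are supplied.
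\end{definition}

A charged learner has unlimited memory and preprocessing, and its tree need not be computable. From now on, $\optcap$, $\Le_F$, $\Le_{F,q}$, and $\Ue_F$ refer to deterministic charged learners. We write $\Lfree_F$ for the analogue of $\Le_F$ with free learners, so $\Lfree_F\le\Le_F$. For linear functions only the charged convention is of interest, since a free learner attains $n$ mistakes with cap $2n-1$.

A \emph{randomized} charged learner may also read independent uniform numbers from $[0,1]$. Let $\optrand(F,a)$ be the optimal expected number of mistakes for such learners, in the worst case over hidden functions and input sequences.

\subsection{Our results}

Section~\ref{s:basic} contains two lemmas about counting parameters. In Section~\ref{s:det}, we prove the main result:
\[
\optcap(\Lin,a)=\Theta\!\left(n+\frac{n^3}{a}\right)\qquad\text{for all }a\ge 2n.
\]
In particular, $\Ue_{\Lin}=\Theta(n^2)$. The lower bound persists when all correct values are $\pm1$ and only the sign of the answer matters. It also holds in an amortized form, which shows that deterministically maintaining any solution of a growing consistent linear system takes $\Omega(n^3)$ operations. Over large finite fields, we obtain the same tradeoff when computation is free and only memory accesses are counted.

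In Section~\ref{s:rand}, we show that for randomized learners the exponent $3$ is replaced by exactly $\omega$. Randomness therefore gives an unconditional polynomial speedup in this model.

In Section~\ref{s:nets}, we extend the deterministic tradeoff to $1$-layer networks, and we prove that
\[
\Lfree_F,\ \Le_F,\ \Ue_F=\Theta(n^2)\qquad\text{for }F=F_{n,\relu},
\]
although $\We(F)\le 2n$. This settles Problems 7.1 and 7.2 of \cite{glt} under both conventions. In Section~\ref{s:class}, we consider binary classifiers on $\R^n$ with a fixed architecture of cost $c$. Every such family with $\optstd(F)<\infty$ has $\Lfree_F\le(2n+1)c$, and this bound is sharp up to a constant factor for $n\ge2$ and $c\ge4n$. Section~\ref{s:conclusion} lists open problems.

\section{Basic results about computation trees}\label{s:basic}

A subset of $\R^m$ is \emph{definable with $p$ parameters} if it is defined by a first-order formula in $(\R,0,1,+,\times,<,\exp)$ that mentions at most $p$ further real numbers. Rational numbers and our unary and binary operations need no parameters. If $Z\subseteq\R^m$ is definable with $p$ parameters, then so is $\spn Z$.

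Wilkie \cite{wilkie} proved that this structure is o-minimal: each definable subset of $\R$ is a finite union of points and intervals. We use the following standard consequences \cite[Chapters 3 and 4]{dries}. Definable sets have a dimension. A definable subset of $\R^m$ of dimension $m$ has nonempty interior, and one of smaller dimension has measure zero. The union of a definable family of sets of dimension at most $e$, indexed by a subset of $\R^p$, has dimension at most $p+e$. In particular:
\begin{equation}\label{eq:cover}
\parbox{0.85\textwidth}{If countably many definable sets cover a set of positive measure in a Euclidean space, then one of them has nonempty interior.}
\end{equation}

The first lemma shows that a short computation depends on few parameters, however many tests it performs.

\begin{lem}\label{lem:cells}
Let $\pi$ be a finite path from the root of a computation tree, along which $m$ inputs are read and $b$ binary operations are performed. The set of points of $\R^m$ that follow $\pi$ is a union of countably many sets, called the \emph{cells} of $\pi$, each definable with $m+2b$ parameters.
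\end{lem}

\begin{proof}
Assume that some point follows $\pi$. Call a value on $\pi$ \emph{fixed} if it is computed from constants alone. Call it \emph{basic} if it is an input or a non-fixed result of a binary operation. There are at most $m+b$ basic values, and every non-fixed value is obtained from one basic value by unary operations.

A binary operation with a non-fixed result has at most one fixed operand. Take these operands, at most $b$ in number, as parameters. Every non-fixed value is then a definable function of the input, so tests between two non-fixed values need no further parameters. Tests that involve only fixed values impose no condition.

Each remaining test is a condition on a single basic value $g$. Together, the conditions on $g$ say that $g\in E_g$ for some definable $E_g\subseteq\R$. By o-minimality, $E_g$ is a countable union of points and open intervals with rational endpoints. Form a cell by replacing each $E_g$ with one of these pieces. This uses at most one new parameter for each basic value.
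\end{proof}

Next, we find a subspace $V$ such that every subspace containing $V$ has either many parameters or small codimension.

\begin{lem}\label{lem:generic}
For $1\le k<n$, there is an $(n-k)\times k$ matrix $G$ such that $V=\{(t,Gt):t\in\R^k\}$ has the following property. If a subspace $U\supseteq V$ of codimension $d$ in $\R^n$ is definable with $p$ parameters, then $p\ge kd$.
\end{lem}

\begin{proof}
Fix a formula with $p$ parameter variables and an integer $d\le n-k$ with $kd>p$. Consider the set of $G$ for which some choice of parameters defines a subspace $U\supseteq V$ of codimension $d$. Such a $U$ projects onto the first $k$ coordinates, with a kernel of dimension $n-k-d$. Given $U$, each of the $k$ columns of $G$ therefore lies in an affine space of dimension $n-k-d$. Hence the set under consideration has dimension at most
\[
p+k(n-k-d)<k(n-k),
\]
and it has measure zero. There are countably many formulas, so almost every $G$ works.
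\end{proof}

We call a subspace as in Lemma~\ref{lem:generic} \emph{generic}.

\section{Learning linear functions deterministically}\label{s:det}

\subsection{Linear functions over the reals}

Define the \emph{cost} of a round to be $n$ plus the number of binary operations performed in it. A round is a \emph{sign error} if its correct value $y$ is $\pm1$ and the answer $\hat y$ satisfies $y\hat y\le0$.

The adversary keeps the hidden function equal to $0$ on a generic subspace $V$. It first simulates the learner on inputs from $V$ with false values, chosen to contradict every answer. It then moves these inputs along one new direction $z$, which makes the values true. Until the learner has done enough work, some choice of $z$ leaves its path unchanged.

\begin{lem}\label{lem:phase}
Let $V\subseteq\R^n$ be generic of dimension $k$, and let $S\supseteq V$ be a subspace of codimension $d\ge1$. Consider a deterministic charged learner after any finite history. There exist $s\ge1$, $z\notin S$, $u_1,\dots,u_s\in V$, and $y_1,\dots,y_s\in\{-1,1\}$ with the following property. If the next $s$ inputs are $u_t+y_tz$, with correct values $y_t$, then the first $s-1$ of these rounds are sign errors, and the $s$ rounds have total cost at least $kd/2$.
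\end{lem}

\begin{proof}
Regard all values from the history as constants. Before each answer, insert a test that compares it with $0$. Put $B=kd/2$ and $R=\lceil B/n\rceil$.

For $u=(u_1,\dots,u_R)\in V^R$, simulate the learner on the inputs $u_1,u_2,\dots$. Report $y_t=-1$ if the answer in round $t$ is positive, and $y_t=1$ otherwise. Charge $n$ at the start of each round and $1$ at each binary operation. Stop just before the first charge that would bring the total to $B$ or more. Let $s\le R$ be the round to which that charge belongs, and put $y_s=1$.

The simulation follows a finite path $\pi$, which determines $s$ and $y_1,\dots,y_s$. Along $\pi$, the learner reads $r\in\{s-1,s\}$ input vectors and performs $b$ binary operations, where
\[
nr+b<B.
\]
Treat the reported values as constants. By Lemma~\ref{lem:cells}, $(u_1,\dots,u_r)$ lies in a cell $C\subseteq(\R^n)^r$ of $\pi$ that is definable with $nr+2b$ parameters.

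There are countably many pairs $(\pi,C)$. By \eqref{eq:cover}, we can fix one of them and a point $u$ interior to the set $\{u\in V^R:(u_1,\dots,u_r)\in C\}$, relative to $V^R$. Let
\[
Z=\{z\in\R^n:(u_1+y_1z,\dots,u_r+y_rz)\in C\},
\]
with $Z=\R^n$ if $r=0$. This set contains a neighborhood of $0$ in $V$, so $\spn Z\supseteq V$. Including the coordinates of $u_1,\dots,u_r$, it is definable with $2nr+2b<kd$ parameters. By Lemma~\ref{lem:generic}, $\spn Z$ has codimension less than $d$. Thus there is some $z\in Z\setminus S$.

On the inputs $u_t+y_tz$ with values $y_t$, the learner follows $\pi$. The inserted tests show that rounds $1,\dots,s-1$ are sign errors. The next charge after $\pi$ belongs to round $s$ and brings the total to at least $B$.
\end{proof}

Each use of the lemma consumes only one dimension, so it can be repeated.

\begin{thm}\label{thm:main}
Let $n\ge2$. For every deterministic charged learner, there are $f\in\Lin$ and a finite sequence of inputs such that every correct value is $\pm1$, all but at most $n$ rounds are sign errors, and the total cost is at least $n^3/27$.
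\end{thm}

\begin{proof}
Take a generic $V$ of dimension $k=\lceil n/3\rceil$. The adversary maintains a subspace $S$ containing $V$ and all past inputs, and a linear function $f:S\to\R$ that vanishes on $V$ and agrees with all reported values. Initially $S=V$.

While $S\ne\R^n$, the adversary plays the rounds from Lemma~\ref{lem:phase}, replaces $S$ with $S+\R z$, and extends $f$ by $f(z)=1$. This is possible because $z\notin S$, and it gives $f(u_t+y_tz)=y_t$. At the end, $f$ is defined on $\R^n$.

Each of the $n-k$ phases has at most one round that is not a sign error. The total cost is at least
\[
\sum_{d=1}^{n-k}\frac{kd}{2}=\frac{k(n-k)(n-k+1)}{4}\ge\frac{n^3}{27},
\]
where the last inequality is checked separately for each residue of $n$ modulo $3$.
\end{proof}

Gaussian elimination, spread over several rounds as in \cite[Lemma 3.2]{glt}, matches this bound for every cap.

\begin{thm}\label{thm:tradeoff}
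For $n\ge2$ and $a\ge2n$,
\[
\max\left(n,\ \frac{n^3}{27(a+n)}-n\right)\le\optcap(\Lin,a)\le n\left(1+\left\lceil\frac{4n^2+1}{a}\right\rceil\right).
\]
In particular, $\optcap(\Lin,a)=\Theta(n+n^3/a)$. For $a\ge4n^2+2n$, its value is $n$.
\end{thm}

\begin{proof}
With cap $a$, the sequence in Theorem~\ref{thm:main} has at least $n^3/(27(a+n))$ rounds. Together with $\optstd=n$, this gives the lower bound.

For the upper bound, the learner keeps an affine space $\hat w+\spn(v_1,\dots,v_r)$ that contains the hidden vector. It starts with $\hat w=0$ and the standard basis, and it answers $\hat w\cdot x$. After a mistake on $x$ with correct value $y$, it computes $\alpha_i=v_i\cdot x$ for all $i$. Some $\alpha_i$ is nonzero, say $\alpha_r$ after renaming. The learner sets
\begin{equation}\label{eq:update}
\hat w\leftarrow\hat w+\frac{y-\hat w\cdot x}{\alpha_r}\,v_r,\qquad
v_i\leftarrow v_i-\frac{\alpha_i}{\alpha_r}\,v_r\quad(i<r),
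\end{equation}
and discards $v_r$. The new affine space consists of those $w$ in the old one with $w\cdot x=y$. So there are at most $n$ updates, each using at most $4n^2+1$ operations.

During an update, the learner answers $0$ and ignores new examples. This lasts at most $\lceil(4n^2+1)/a\rceil$ rounds. If $a\ge4n^2+2n$, then an update and an evaluation fit in the same round, so no round has to be ignored.
\end{proof}

\begin{cor}
For $F=\Lin$, we have $n^2/54-n\le\Ue_F\le4n^2+2n$. Moreover, $\Le_{F,q}=\Theta(n^3/q)$ for $n\le q\le n^2/108$.
\end{cor}

\begin{proof}
By Theorem~\ref{thm:main}, a learner with any cap $a$ and mistake bound $q\ge n$ satisfies $a+n\ge n^3/(54q)$. The upper bounds follow from Theorem~\ref{thm:tradeoff}, using its last sentence when $q\le3n$.
\end{proof}

Theorem~\ref{thm:main} assumes no cap, so it also bounds total work.

\begin{cor}
Suppose that a deterministic computation tree reads linear equations in $n$ unknowns one at a time. After each equation it outputs a vector, which solves all equations so far whenever they are consistent. Then it performs at least $n^3/27-6n^2$ binary operations on some consistent system of at most $2n$ equations.
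\end{cor}

\begin{proof}
Consider the learner that predicts with the latest solution. Each mistake increases the rank of the inputs, so it makes at most $n$ mistakes. The sequence in Theorem~\ref{thm:main} therefore has at most $2n$ rounds. Apart from the operations of the solver, each round costs at most $3n$.
\end{proof}

\subsection{Linear functions over finite fields}

The cubic bound does not depend on infinite precision or on a particular list of operations. A \emph{cell-probe learner} over $\Fq$ has $N$ memory cells, each holding an element of $\Fq$. In each round it may read or write at most $a$ cells, before or after answering. Its actions are arbitrary functions of what it has seen in the current round, and only the memory persists between rounds. This covers every deterministic word-RAM program whose words are field elements.

We replace open sets with dense sets. The observation that a dense set of queries spans a large subspace is also used in \cite{cgl}.

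\begin{thm}\label{thm:probe}
Let $q\ge(2N)^n$ and $m=\lfloor n/8\rfloor$. Every deterministic cell-probe learner for the linear functions $\Fq^n\to\Fq$ can be forced to make at least $m\lfloor m^2/(a+n)\rfloor$ mistakes.
\end{thm}

\begin{proof}
We use only inputs in $\Fq^{8m}\subseteq\Fq^n$. Put $s=\lfloor m^2/(a+n)\rfloor$, and assume $s\ge1$.

Let $u\in(\Fq^{8m})^s$ and $y\in\{0,1\}^s$. Let $I$ be a list of $sa$ addresses, with repetition allowed, and let $\mu$ assign contents to them. Define $Z(u,y,I,\mu)$ to be the set of $z\in\Fq^{8m}$ with this property: starting with contents $\mu$ in $I$, and given inputs $u_t+y_tz$ with values $y_t$, the learner probes only cells in $I$ and is wrong in all $s$ rounds. The other cells do not affect this set. The number of pairs $(y,I)$ is
\[
2^sN^{sa}\le(2N)^{m^2}\le q^m.
\]
So there are at most $q^{m+s(a+n)}\le q^{2m^2}$ sets $Z$.

We claim that there is a subspace $V$ of dimension $4m$ such that every one of these sets satisfies
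\begin{equation}\label{eq:ff}
\dim(V\cap\spn Z)\ge3m\quad\Longrightarrow\quad\dim\spn Z>5m.
\end{equation}
Choose $V$ uniformly at random. It has at most $4q^{3m^2}$ subspaces of dimension $3m$. A uniformly random subspace of that dimension lies in a given subspace of dimension at most $5m$ with probability at most $q^{-9m^2}$. Thus \eqref{eq:ff} fails for some $Z$ with probability at most $4q^{(2+3-9)m^2}<1$, which proves the claim.

Now consider any memory state and any subspace $S\supseteq V$ with $\dim S\le5m$. Simulate the learner on each sequence in $V^s$, always reporting a value in $\{0,1\}$ that differs from its answer. Record the reported values $y$ and the probed addresses $I$, padding the list if necessary. Some pair $(y,I)$ occurs for a set $A\subseteq V^s$ of density at least $q^{-m}$.

If $u\in V^s$ and $z\in V$ are independent and uniform, then $(u_t+y_tz)_{t\le s}$ is uniform in $V^s$. So for some $u$, this sequence lies in $A$ for at least $q^{3m}$ vectors $z\in V$. All of them belong to $Z=Z(u,y,I,\mu)$, where $\mu$ is read from the current memory. By \eqref{eq:ff}, there is some $z\in Z\setminus S$.

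As in Theorem~\ref{thm:main}, the adversary starts with $S=V$ and $f=0$ on $V$. In each phase it sets $f(z)=1$ and presents the inputs $u_t+y_tz$. This forces $s$ mistakes and increases $\dim S$ by one, so $m$ phases can be played.
\end{proof}

For polynomial memory, the hypothesis on $q$ is met by words of $O(n\log n)$ bits. Gaussian elimination uses $O(n^2)$ cells, so the tradeoff is again $\Theta(n+n^3/a)$ once $N/n^2$ and $a/n$ exceed a suitable constant.

\section{Learning linear functions with randomness}\label{s:rand}

The adversary in Section~\ref{s:det} hides the new direction from the learner's search for a pivot. A random basis removes the need for that search. The next proof combines this standard device with block updates of the kind used in \cite{bh,sy}.

\begin{thm}\label{thm:randup}
For every fixed $\beta>\omega$ and all $a\ge2n$, we have
\[
\optrand(\Lin,a)\le2n+O(n^\beta/a).
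\]
\end{thm}

\begin{proof}
The learner draws $r_1,\dots,r_n$ uniformly from $[0,1]^n$. It predicts with a vector $\hat w$, initially $0$, except during updates, when it answers $0$ and ignores the examples. Let $(x_1,y_1),(x_2,y_2),\dots$ be the examples on which its prediction with $\hat w$ is wrong.

For $j>i$, let $v_j^{(i)}$ be the unique vector in $r_j+\spn(r_1,\dots,r_i)$ orthogonal to $x_1,\dots,x_i$. Put $v_i=v_i^{(i-1)}$. Inductively, the vectors $v_j^{(i)}$ are well defined as long as $x_h\cdot v_h\ne0$ for all $h\le i$. The $i$th update sets
\[
\hat w\leftarrow\hat w+\frac{y_i-\hat w\cdot x_i}{x_i\cdot v_i}\,v_i,
\]
which makes $\hat w$ correct on $x_1,\dots,x_i$. Hence the $x_i$ are linearly independent, and there are at most $n$ updates.

To obtain the $v_i$, the learner stores $n$ columns, initially $r_1,\dots,r_n$. In update $i$, let $b$ be the largest power of $2$ dividing $i$. Let $X$ have rows $x_{i-b+1},\dots,x_i$, let $P$ have columns $v_{i-b+1},\dots,v_i$, and let $Q$ consist of the stored columns $j$ with $i<j\le\min(i+b,n)$. These columns equal $v_j^{(i-b)}$, since they were last changed in update $i-b$, or never if $i=b$. The learner replaces $Q$ with
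\[
Q-P(XP)^{-1}XQ,
\]
whose columns are the $v_j^{(i)}$. The matrix $XP$ is triangular with nonzero diagonal, so this takes $O(nb^{\beta-1})$ operations and no tests. Each $b$ occurs at most $n/b$ times. The total is $\sum_bO(n^2b^{\beta-2})=O(n^\beta)$, which gives the stated number of mistakes.

It remains to check that $x_i\cdot v_i\ne0$ with probability $1$. The duration of an update depends only on its index. So $x_1,\dots,x_i$ depend on the random vectors only through $r_1,\dots,r_{i-1}$. Given these, $v_i=\Pi r_i$ for a fixed projection $\Pi$ onto $\spn(x_1,\dots,x_{i-1})^\perp$. The linear form $r\mapsto x_i\cdot\Pi r$ is nonzero, so it is almost surely nonzero at $r_i$.
\end{proof}

The exponent cannot be improved. B\"urgisser, Karpinski, and Lickteig \cite{bkl} showed that computing a basis of a kernel is as hard as matrix multiplication. We extract many kernel vectors from a learner and then use a reduction in the same spirit.

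\begin{thm}\label{thm:randlow}
For all $a\ge2n$, we have $\optrand(\Lin,a)=\Omega(n+n^\omega/a)$.
\end{thm}

\begin{proof}
Suppose that a learner makes at most $M$ expected mistakes. Presenting the standard basis with a Gaussian hidden vector shows that $M\ge n$. Assume $n\ge8$, and put $m=\lfloor n/4\rfloor$ and $s=\lfloor M/m\rfloor+1$.

Use $4m$ phases of $s$ rounds, so there are $O(M)$ rounds in all. If round $t$ lies in phase $i$, then its input is $\sum_{j\le i}c_{tj}x_j$ and its value is $\sum_{j\le i}c_{tj}y_j$. Here the $c_{tj}$, the $y_j$, and the coordinates of $x_1,\dots,x_{4m}\in\R^n$ are independent standard Gaussians. The examples are almost surely consistent with a linear function.

By Fubini's theorem, we can fix the learner's random numbers so that it makes at most $M$ mistakes on a set of $(x,y,c)$ of positive measure. By \eqref{eq:cover}, there is an open box $\Omega$ of such points on which both the path and the set of correct rounds are constant. Fewer than $m$ phases consist entirely of mistakes. So there are correct rounds $t_0,\dots,t_m$ in phases $2m\le i_0<\dots<i_m$.

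We next turn the path into an analytic circuit. Process its nodes in order, keeping all values analytic on $\Omega$. A denominator, or an argument of $|\cdot|$, $\sqrt{\cdot}$, or $\ln$, either vanishes identically or has a constant nonzero sign after $\Omega$ is shrunk. If it vanishes, or if the operation is undefined, replace the node with the constant $0$. Otherwise the operation is analytic near its arguments. Delete the tests, and absorb the unary operations into the binary operations and answers that use them. This leaves at most $a+1$ gates per round, each an analytic function of at most two earlier gates or inputs. The circuit gives the learner's answers on $\Omega$.

Let $g_\ell\in\R^n$ be the gradient of the circuit's answer in round $t_\ell$ with respect to the input of that round. Reverse-mode differentiation \cite{bs} computes $g_\ell$ with $O(a+n)$ more gates of the same kind. The whole circuit now has $O(Ma)$ gates. The answer in round $t_\ell$ is correct throughout $\Omega$, and differentiating this identity with respect to $c_{t_\ell j}$ gives
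\[
g_\ell\cdot x_j=y_j\qquad(j\le i_\ell).
\]
Thus $g_\ell-g_{\ell-1}$ is orthogonal to $x_j$ for $j\le i_{\ell-1}$. Its inner product with $x_{i_\ell}$ is $y_{i_\ell}-g_{\ell-1}\cdot x_{i_\ell}$, which is not identically zero because $g_{\ell-1}$ does not depend on $y_{i_\ell}$. Let $K$ have the $m$ columns $g_\ell-g_{\ell-1}$, and let $X$ have the rows $x_1,\dots,x_{2m}$. Then $XK=0$ on $\Omega$. At almost every point, $X$ has rank $2m$, and $K$ has rank $m$ because its inner products with $x_{i_1},\dots,x_{i_m}$ form a nonsingular triangular matrix.

Fix such a point, with matrices $X_0$ and $K_0$. Choose an invertible $P$ whose first $2m$ columns form a right inverse of $X_0$, whose next $m$ columns are $K_0$, and whose remaining columns complete a basis of $\ker X_0$. For small $m\times m$ matrices $A$ and $B$, vary only $X$, according to
\[
XP=\begin{pmatrix}I&0&B&0\\A&I&0&0\end{pmatrix}.
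\]
Let $J_1,\dots,J_4$ be the corresponding blocks of rows of $P^{-1}K$. The equation $XK=0$ says that $J_1=-BJ_3$ and $J_2=-AJ_1$, so $J_2=ABJ_3$. Since $J_3=I$ at $A=B=0$, the quadratic part of the Taylor series of $J_2$ is $AB$.

All inputs of the circuit are affine functions of $(A,B)$. The quadratic part of a gate is a linear combination of the quadratic parts of its arguments and at most three products of linear forms. So the entries of $AB$ lie in the span of $O(Ma)$ products of linear forms. Taking bilinear parts shows that $m\times m$ matrix multiplication has tensor rank $O(Ma)$. This rank is at least $m^\omega$ \cite[Chapter 15]{bcs}, so $M=\Omega(n^\omega/a)$.
\end{proof}

\section{Learning $1$-layer neural networks}\label{s:nets}

We return to deterministic learners. Since Theorem~\ref{thm:main} uses only two correct values, it applies to every nonconstant activation function.

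\begin{thm}\label{thm:act}
If $\sigma$ is not constant and $n\ge2$, then
\[
\optcap(F_{n,\sigma},a)\ge\frac{n^3}{27(a+n)}-n.
\]
Suppose also that $\sigma$ is injective, and that $\sigma$ and its inverse can be computed with a fixed number $r$ of binary operations. Then $\optcap(F_{n,\sigma},a)=\Theta(n+n^3/a)$ for $a\ge2n+r$, and $\Ue_{F_{n,\sigma}}=\Theta(n^2)$.
\end{thm}

\begin{proof}
Choose $b$ and $c$ with $\sigma(b+c)\ne\sigma(b-c)$. Tests and constants translate between $\pm1$ and $\sigma(b\pm c)$ without binary operations, and we translate any other number to $0$. This turns a learner for $F_{n,\sigma}$ into one to which Theorem~\ref{thm:main} applies. Each sign error for $w\cdot x$ is a mistake of the original learner for $\sigma(cw\cdot x+b)$.

For the upper bounds, run the learner of Theorem~\ref{thm:tradeoff} on the inputs $(x,1)$ with values $\sigma^{-1}(y)$. The remaining claims follow because $\optstd(F_{n,\sigma})=n+1$ \cite[Theorem 4.4]{glt}.
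\end{proof}

The second part covers sigmoid, tanh, and leaky ReLU. For these activations, extra mistakes can compensate for a cap as low as $O(n)$. The next theorem shows that no number of mistakes can do so for ReLU, even with free updates.

\begin{thm}\label{thm:relu}
For $n\ge2$ and $F=F_{n,\relu}$, we have
\[
\tfrac12\lfloor n^2/4\rfloor-n\le\Lfree_F\le\Le_F\le\Ue_F=O(n^2).
\]
\end{thm}

\begin{proof}
For the upper bound, the learner keeps an affine space $\hat w+\spn(v_1,\dots,v_r)$ in $\R^{n+1}$ that contains the hidden $(w,b)$. On input $x$, it computes every $v_i\cdot(x,1)$. If all are zero, it answers $\relu(\hat w\cdot(x,1))$, which is correct. Otherwise it answers $0$. If this is wrong, then the correct value is positive and equals $w\cdot x+b$, so \eqref{eq:update} reduces $r$ by one in the next round. This uses $O(n^2)$ operations per round and makes at most $n+1$ mistakes, which is optimal \cite[Theorem 4.10]{glt}.

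For the lower bound, let $V$ be generic of dimension $k=\lfloor n/2\rfloor$. Consider a free learner with cap $a$, where $2a+2n<k(n-k)=\lfloor n^2/4\rfloor$. The adversary reports $1$ on inputs in $V$ and $0$ on all others. It maintains the invariant that
\[
H=\{w\in V^\perp:w\cdot x<0\text{ for every past input }x\notin V\}
\]
is nonempty. For $w\in H$ and large $\lambda$, the function $\relu(\lambda w\cdot x+1)$ then agrees with all reported values. We show that the adversary can force a mistake in every round.

Let $g$ be the function computed by the learner's current tree. If $g(u)\ne1$ for some $u\in V$, the adversary presents $u$. Otherwise, insert a test comparing the answer with $1$. By Lemma~\ref{lem:cells}, $V$ is covered by countably many cells on which $g=1$, each definable with $n+2a$ parameters. By \eqref{eq:cover}, one such cell $C$ contains a neighborhood in $V$ of some $u\in V$. The set
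\[
Z=\{z\in\R^n:u+z\in C\text{ and }u-z\in C\}
\]
is definable with $2n+2a<k(n-k)$ parameters, and $\spn Z\supseteq V$. By Lemma~\ref{lem:generic}, there is some $z\in Z\setminus V$.

Since $H$ is open in $V^\perp$, some $w\in H$ has $w\cdot z\ne0$. Since $Z=-Z$, we may assume that $w\cdot z<0$. The adversary presents $x=u+z$ and reports $0$, while the learner answers $1$. The invariant is preserved because $w\cdot x=w\cdot z<0$.
\end{proof}

\begin{cor}
For all large $n$, the family $F=F_{n,\relu}$ has $\optstd(F)<\infty$ and $\We(F)\le2n<\Lfree_F$. Thus Problem 7.1 of \cite{glt} has a positive answer, and Problem 7.2 has a negative answer.
\end{cor}

\section{The gap between learning and evaluation for classifiers}\label{s:class}

For ReLU, the cap needed for learning exceeds the cost of evaluation by a factor of order $n$. We now show that this factor is the worst case for a broad class of binary classifiers with free updates.

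\begin{definition}
A family $F$ of functions from a subset of $\R^n$ to $\{0,1\}$ has an \emph{architecture of cost $c$} if there is a finite computation tree $T(\theta,x)$, with at most $c$ binary operations on each path, such that each member of $F$ is $x\mapsto T(\theta,x)$ for some real vector $\theta$.
\end{definition}

A finite tree has no floor tests, so the function it computes is definable. Any set of thresholded ReLU or sigmoid networks on a fixed graph is an example.

We use two published results.
\begin{enumerate}
\item For each architecture there is a constant $K$ such that, for all $N$ and all $f_1,\dots,f_N\in F$, the vector $(f_1(x),\dots,f_N(x))$ takes at most $KN^n$ values. This holds for every definable family in an o-minimal structure \cite{jl,adhms}.
\item Let $F$ be a binary family with $\optstd(F)=d<\infty$, and let $0<\varepsilon<1/2$. A deterministic learner can choose a finitely supported distribution $\mu$ on $F$ before each round so that $\mu\{f:f(x)\ne y\}>\varepsilon$ in only $O(\frac d\varepsilon\log\frac1\varepsilon)$ rounds, where $(x,y)$ is the round's example. This is due to Hanneke, Livni, and Moran \cite[Section 2.2]{hlm}.
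\end{enumerate}

The paper \cite{hlm} also obtains $O(d)$ mistakes with majority votes whose size is proportional to the dual VC dimension. That dimension can grow with the architecture even when $n$ is fixed. Using the symmetrization argument of \cite{vc}, we show that $2n+1$ voters suffice for a finite mistake bound.

\begin{thm}\label{thm:vote}
If $F$ has an architecture of cost $c$ and $\optstd(F)<\infty$, then $F$ can be learned with a finite mistake bound using majority votes of $2n+1$ of its members. In particular, $\Lfree_F\le(2n+1)c$.
\end{thm}

\begin{proof}
Put $s=2n+1$. Choose an integer $N>2^{s+3}Ks^{n+1}$, and put $\varepsilon=1/N$. Given a finitely supported $\mu$, call an example $(x,y)$ \emph{safe} if $\mu\{f:f(x)\ne y\}\le\varepsilon$. By the second result above, it suffices to find $s$ members of $F$ whose majority is correct on every safe example. Tests compute the majority without further binary operations.

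Suppose that there are no such members, and draw $f_1,\dots,f_{s+N}$ independently from $\mu$. Given the first $s$ draws, there is a safe example on which at least $n+1$ of them are wrong. By Markov's inequality, with probability at least $1/2$ at most one of the last $N$ draws is wrong on it. So with probability at least $1/2$, some example has an error set $\{i:f_i(x)\ne y\}$ of size at most $s+1$ that contains at least $n+1$ of the first $s$ indices.

On the other hand, fix the sample and permute it uniformly at random. There are at most $2K(s+N)^n$ error sets. A given set of size at most $s+1$ has at least $n+1$ elements sent to the first $s$ positions with probability at most $2^{s+1}(s/(s+N))^{n+1}$. The same event therefore has probability at most
\[
\frac{2^{s+2}Ks^{n+1}}{s+N}<\frac12,
\]
a contradiction.
\end{proof}

For the matching lower bound, we use a standard adversary from learning with equivalence queries (see \cite[Section 1.1]{hlm}). It reports the values of a function whose finite restrictions are all consistent with $F$.

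\begin{thm}
For all integers $n\ge2$ and $c\ge4n$, there is a family $F$ on $\R^n$ with an architecture of cost $c$ such that $\optstd(F)<\infty$ and $\Lfree_F\ge(n-1)c/8-1/2$.
\end{thm}

\begin{proof}
Put $k=\lfloor c/2\rfloor-n+2$, so $k-1\ge c/4$. Define
\[
\Phi(x)=(1,x_1,\dots,x_1^{k-1},x_2,\dots,x_n)\in\R^{k+n-1}.
\]
Let $F$ consist of the indicator functions of the sets $\{x:\theta\cdot\Phi(x)=0\}$. Horner's rule gives an architecture of cost $2(k-1)+2(n-1)\le c$. A learner that answers $1$ exactly when $\Phi(x)$ is spanned by the images of the past positive inputs makes at most $k+n-1$ mistakes.

Take a generic $V\subseteq\R^{k+n-1}$ of dimension $k$. Since $V$ is a graph over the first $k$ coordinates, $\Gamma=\Phi^{-1}(V)$ has exactly one point for each value of $x_1$. Any finitely many values of the indicator function of $\Gamma$ agree with the member of $F$ given by almost any $\theta\in V^\perp$. So the adversary can force a mistake in each round until the learner chooses a tree that computes this indicator function exactly.

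Suppose that such a tree has cap $a$, and insert a test comparing its answer with $1$. Then $\Gamma$ is a countable union of cells, so one of these cells $C$ is infinite. By the Vandermonde determinant, $\spn\Phi(C)=V$. Hence $V$ is definable with $n+2a$ parameters. Lemma~\ref{lem:generic} gives $n+2a\ge k(n-1)$, so $2a\ge(k-1)(n-1)-1$.
\end{proof}

\section{Conclusion}\label{s:conclusion}

For linear functions and caps between $2n$ and $n^2$, the product of the cap and the optimal deterministic mistake bound is $\Theta(n^3)$. The adversary over $\R$ may choose its new direction very close to the old subspace, so the hidden vector can have very large norm. Our proof therefore gives no lower bound for well-conditioned data.

\begin{problem}
What is the tradeoff between operations and sign errors when inputs have norm at most $1$, correct values are $\pm1$, and the hidden vector has norm at most $R$?
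\end{problem}

Theorem~\ref{thm:probe} needs a field of exponential size.

\begin{problem}
What is the deterministic tradeoff between time per round and mistakes for linear functions over $\mathbb{F}_2$?
\end{problem}

Theorem~\ref{thm:vote} relies on a finite set of outputs, so it does not explain the quadratic upper bound for ReLU.

\begin{problem}
Let $F$ be a real-valued family on $\R^n$ with an architecture of cost $c$ and $\optstd(F)<\infty$. Is $\Lfree_F$ bounded by a polynomial in $n$ and $c$?
\end{problem}

\end{document}
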